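# UNCROSSING PROCESSES WITH SPLIT WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ subsets of an $n$-element set, with positive integer weights of sum $W$. An uncrossing step of type 2 takes the largest possible equal weight from two crossing sets, and an oracle divides this weight between the two ways of uncrossing them. Karzanov showed that a laminar family can be reached in a number of such steps polynomial in $n$, $m$ and $\log(W+1)$. We prove that $O(n^2m\log^3 n\,\log(W+1))$ steps suffice against every oracle. For cyclical families the factor $m$ can be dropped, which is optimal up to logarithmic factors when $W$ is polynomial in $n$. We also prove that the factor $\log W$ is unavoidable, even for three subsets of a five-element set.

## 1. INTRODUCTION

Let $V$ be a set of $n\ge4$ elements. We consider nonempty proper subsets of $V$. As members of a family, $X$ and $V-X$ are identified, and we call them the two *sides* of that member. Sets $X,Y$ *cross* if each side of $X$ meets each side of $Y$. A family without crossing members is *laminar*. A family is *cyclical* if its members are arcs of one cyclic ordering of $V$.

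Let $\mathcal F$ be a family of $m$ members with positive integer weights $f(X)$, and let $\|f\|$ be their sum. Sets outside $\mathcal F$ have weight zero. Following Karzanov [K1], an *uncrossing step of type 2* consists of these operations:

(i) select crossing $X,Y\in\mathcal F$, and subtract the *amount* $a:=\min\{f(X),f(Y)\}$ from both weights;

(ii) receive from an oracle an integer $b$ with $0\le b\le a$;

(iii) add $b$ to the weights of $X-Y$ and $Y-X$, and add $a-b$ to those of $X\cap Y$ and $X\cup Y$;

(iv) replace $\mathcal F$ by the family of sets of positive weight.

A step preserves $\|f\|$. An *uncrossing process* applies steps until the family is laminar. The process controls only the selection in (i), and the oracle may be an adaptive adversary. The steps of *type 1* in [K1] are a special case: there $b\in\{0,a\}$, chosen so as to stay in a prescribed family. Below, "step" means a step of type 2, and logarithms are binary.

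Our results are as follows.

**Theorem 1.** *There is an uncrossing process which, against every oracle, ends after*
$$O\big(n^2m\log^3n\,\log(\|f\|+1)\big)$$
*steps of type 2. If $\mathcal F$ is cyclical, then $O(n^2\log^3n\,\log(\|f\|+1))$ steps suffice.*

**Theorem 2.** *Let $k\ge1$ and $\ell\ge0$ be integers.*

*(a) There are a weighted cyclical family with $n=3k+2$, $m=3k$, $\|f\|=7k2^\ell$ and an oracle for which every uncrossing process makes at least $k(\ell+1)$ steps of type 2. If real answers $b$ are allowed, an oracle can prevent every process on this family from ending.*

*(b) There are a weighted family with $n=3k+1$, $m=2k$, $\|f\|=k^2+k$ and an oracle for which every uncrossing process makes at least $k^2$ steps of type 2.*

The process in Theorem 1 is deterministic, and its choices are computable in polynomial time.

By Theorem 2(a), no bound in $n$ and $m$ alone exists for type 2, and the dependence on $\|f\|$ in Theorem 1 has the right order. For polynomially bounded weights, the cyclical bound is optimal up to logarithmic factors (Remark 2.3). For general families a gap remains: when $m=\Theta(n)$ and the weights are polynomially bounded, our bounds are $\Omega(n^2)$ and $O(n^3\log^4n)$.

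**Remark.** The only earlier bound for type 2 known to us is Theorem 1 of [K1]. Its polynomial is not specified. The proof uses up to order $nm$ cyclical subproblems, and its estimates allow each of them order $n^4\log(n\|f\|)$ iterations of order $n^2$ steps. So these estimates give nothing below $O(n^7m\log(n\|f\|))$.

Later work concerns type 1, through a game that originates with Hurkens, Lovász, Schrijver and Tardos [HLST]. Karzanov [K2] obtained $O(n^4m)$ steps. Hirai [H] obtained $O(n^3m)$ in the wider setting of skew-supermodular functions, and Rizhenko [R] reports $O(\max\{n^2,nm\})$ for the uncrossing game. These bounds are independent of the weights. Theorem 1 therefore does not supersede them, and by Theorem 2(a) none of them extends to type 2.

Our Lemma 2.1 is a version of the reduction in [K1, Lemma 2.1 and Remark 2.2]. The new part is Lemma 2.2, which solves the reduced problem in a number of steps nearly linear in its size. It borrows three ideas. Da Fonseca, Gerard and Rivier [FGR, Theorem 3.1] untangle unweighted chords of a polygon by cutting a chord near its middle. Our tree is rearranged by the move-to-root rule of Allen and Munro [AM]. One of our two potentials is a sum of logarithms of sizes, as in Sleator and Tarjan [ST].

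We need two standard facts (cf. [K1, (1.1) and (1.2)]).

(1.1) *If $X$ crosses $Y$, and $Z$ crosses neither, then $Z$ crosses none of $X-Y$, $Y-X$, $X\cap Y$, $X\cup Y$.*

(1.2) *A laminar family on $V$ has at most $2n-3$ members.*

## 2. PROOF OF THEOREM 1

Let $\emptyset\ne P_0\subset P_1\subset\dots\subset P_r\ne V$ be a strictly increasing chain with $r\ge2$. A *fan* on this chain consists of some of the sets $P_q$ together with a laminar family of sets of the form $P_v-P_u$, $u<v$. We begin by reducing the problem to fans.

**Lemma 2.1.** *Suppose that every fan on $V$ of total weight at most $\|f\|$ can be made laminar in at most $N$ steps against every oracle, with all intermediate families being fans. Then $2nmN$ steps suffice for $\mathcal F$.*

*Proof.* We keep the current family partitioned into $\mathcal U$, $\mathcal L$ and $\mathcal D$, and make steps only inside $\mathcal D$. Initially $\mathcal U=\mathcal F$. The process runs in stages. Between stages, $\mathcal L$ is empty and $\mathcal D$ is laminar.

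To open a stage, put $\mathcal L:=\mathcal D$, remove a set $A$ from $\mathcal U$, and put $\mathcal D:=\{A\}$. Represent the members of $\mathcal L$ by their sides avoiding a fixed element, so that any two are nested or disjoint. We move them to $\mathcal D$ one at a time, largest first, and make $\mathcal D$ laminar after each move.

Say that a member *splits* a set if both its sides meet that set. The following property is maintained:

(1) for $Y\in\mathcal L$, no member of $\mathcal D$ splits $Y\cap A$ or $Y-A$.

It holds for $\mathcal D=\{A\}$. A largest member of $\mathcal L$ splits no other member of $\mathcal L$, so moving it preserves (1). Steps preserve (1) as well, because a set split by neither selected member is split by none of the four resulting ones.

Suppose that $Y$ has just been moved and crosses some members of $\mathcal D$. By (1), $Y\cap A$ and $Y-A$ are nonempty, and each of these members has a side that meets $Y$ exactly in $Y\cap A$. These sides do not cross, they all contain $Y\cap A$, and they all avoid $Y-A$. Hence they form a chain $P_1\subset\dots\subset P_{r-1}$. Since they cross $Y$, the chain is strictly extended by $P_0:=Y\cap A$ and $P_r:=V-(Y-A)$. As $V-Y=P_r-P_0$, the family $\mathcal R:=\{Y,P_1,\dots,P_{r-1}\}$ is a fan. Run the assumed process on $\mathcal R$.

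By (1.1), the other members of $\mathcal D$ cross no set arising from $\mathcal R$. If one of them itself arises from $\mathcal R$, it takes part in no step, so its earlier weight is irrelevant. If a step gives weight to a member of $\mathcal U\cup\mathcal L$, transfer that member with its whole weight to $\mathcal R\subseteq\mathcal D$, and start a new run on the current fan. When $\mathcal R$ becomes laminar, so does $\mathcal D$.

Every run is started by the departure of a member from $\mathcal U$ or $\mathcal L$. There are at most $m$ stages, so by (1.2) there are at most $m+m(2n-3)$ runs. □

The first assertion of Theorem 1 is now a consequence of the next lemma.

**Lemma 2.2.** *A fan of total weight $W$ on a chain $P_0\subset\dots\subset P_r$ can be made laminar in $O(r\log^3r\,\log(W+1))$ steps against every oracle. All intermediate families are fans on the same chain.*

*Proof.* Call $0,\dots,r$ *points*. An *interval* is a segment $[u,v]$ with points $u<v$ as ends. It *covers* $q$ if $u<q<v$, and its *halves* at $q$ are then $[u,q]$ and $[q,v]$. Two intervals *overlap* if each covers an end of the other. Let $x(q)$ be the weight of $P_q$, and let $y([u,v])$ be that of $P_v-P_u$.

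Two differences cross exactly when their intervals overlap, and $P_q$ crosses $P_v-P_u$ exactly when $[u,v]$ covers $q$. We call a step on the latter pair a *cut* of $[u,v]$ at $q$. It subtracts $a=\min\{x(q),y([u,v])\}$ from both weights, adds $b$ to $x(u)$ and $y([q,v])$, and adds $a-b$ to $x(v)$ and $y([u,q])$.

An interval is *live* if it covers a point $q$ with $x(q)>0$. The fan is laminar once no live interval has positive weight. Our plan is to let weight collect in an interval, and to cut it only when this weight is large relative to the points it covers.

*Rounds.* A *tree* is a maximal family of pairwise non-overlapping intervals. Equivalently, it is the set of sides and diagonals of a triangulation of the polygon with vertices $0,\dots,r$. Thus a tree has $2r-1$ members, and each member that covers a point is the union of two *children* with a common end. Members covering a common point form a chain. We maintain a tree $T$ containing all intervals of positive weight.

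A *round* is specified by $e\in T$ and a point $q$ covered by $e$. Let $e_1\subset\dots\subset e_k=e$ be all members of $T$ that lie in $e$ and cover $q$. We shall always ensure that
$$y(e_1)+\dots+y(e_{k-1})<x(q).\tag{2}$$
The round cuts $e_1,\dots,e_k$ at $q$ in this order, skipping those of weight zero. It makes at most $k$ steps, and by (2) it reduces the weights of $e_1,\dots,e_{k-1}$ to zero.

Suppose an interval does not overlap $e_i$, and either contains $e_i$ or does not cover $q$. Then it overlaps neither half of $e_i$ at $q$. Hence every cut in the round leaves a fan.

To update $T$, note that both halves of $e_1$ at $q$ belong to $T$. For $i\ge2$, the interval $e_{i-1}$ is a child of $e_i$, so one half of $e_i$ is also a half of $e_{i-1}$. Denote the other half by $e_i'$. The intervals $e_i'$ are distinct, and $e_i'\notin T$ because it overlaps $e_{i-1}$. Put
$$T':=(T-\{e_1,\dots,e_{k-1}\})\cup\{e_2',\dots,e_k'\}.$$
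By the preceding paragraph, $T'$ has no overlapping pair. It has $2r-1$ members, so it is a tree, and it contains all intervals of positive weight after the round.

*Masses.* Between rounds, put $z(g):=y(g)$ for live intervals $g$, and $z(g):=0$ otherwise. The *mass* of a point $v$ is
$$M(v):=x(v)+\sum\big(z(g): v\text{ is an end of }g\big)\le W.$$
Consider a round, and let $z',M'$ be the values after it. Let $z^*$ be obtained from $z$ by making the same additions and subtractions as the round makes to $y$. By the description of a cut, the formula for $M(v)$ gives the same value with $z^*$ and the new $x$.

A member of $T$ that is not live cannot become live in the round. Indeed, $x$ grows only at ends of the $e_i$, and a member of $T$ covering an end of $e_i$ contains $e_i$, so it covers $q$. Consequently $z'=z^*$ on the intervals that are live after the round, and
$$M(v)-M'(v)=\sum\big(z^*(g): v\text{ is an end of }g,\ g\text{ is not live after the round}\big).\tag{3}$$
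In particular, masses never increase.

*Heights.* Put $K:=\lceil\log r\rceil$. The *class* of a point $v$ of positive mass is $\lfloor\log M(v)\rfloor$. Suppose an interval $g$ covers such a point. Let $j(g)$ be the largest class of a point covered by $g$, let $Q(g)$ be the set of covered points of this class, and put $s(g):=|Q(g)|$. The *height* of $g$ is
$$h(g):=Kj(g)+\log(s(g)+1).$$
All other intervals have height $0$. Since $1\le\log(s(g)+1)\le K$, the height does not increase when we pass to a subinterval or when masses decrease.

If $q$ is the $i$-th point of $Q(g)$ from the left, put
$$\beta(g,q):=\frac{\min\{i,\ s(g)+1-i\}}{s(g)+1}\le\frac12 .$$
The numerators sum to $\lfloor(s(g)+1)^2/4\rfloor$, whence
$$\sum_{q\in Q(g)}\beta(g,q)\ge s(g)/4.\tag{4}$$
A half $g'$ of $g$ at $q\in Q(g)$ covers at most $(1-\beta(g,q))(s(g)+1)-1$ points of class $j(g)$. If it covers none, then $h(g')\le Kj(g)$. Using $\log(1-\beta)\le-\beta$, we get
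$$\max\{h(g'),\,Kj(g)\}\le h(g)-\beta(g,q).\tag{5}$$

The *rank* of $g$ is $\lceil h(g)\rceil$. Two intervals of positive height have equal rank exactly when they have the same $j$ and the same $\lfloor\log s\rfloor$. Each class corresponds to at most $K$ ranks.

The *stem* of a live $g\in T$ consists of the members of $T$ that lie in $g$ and have the same rank as $g$. Each of them covers more than half of $Q(g)$, so the stem is a chain. A live $g\in T$ is *ripe* if its stem has total weight at least $2^{j(g)}/(8K)$.

*Choice of a round.* Suppose that the fan is not laminar. There are two cases.

*Case 1.* Some member of $T$ is ripe. Let $e$ be an inclusion-minimal ripe member.

*Case 2.* No member of $T$ is ripe. Let $e$ be inclusion-maximal among the live intervals of positive weight.

In both cases no member of $T$ properly contained in $e$ is ripe. Put $j:=j(e)$, and let $d$ be the smallest member of the stem of $e$. For $q\in Q(d)$, the chain $e_1,\dots,e_k$ defined by $e$ and $q$ includes this stem. Moreover, $j(e_i)=j$ and $q\in Q(e_i)$ for all $i$.

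**Claim 1.** *Some $q\in Q(d)$ satisfies*
$$8\sum_{i=1}^k\beta(e_i,q)+32K\beta(d,q)\ge k+8K.\tag{6}$$

*Proof.* The difference of the two sides is
$$\sum_{i=1}^k\big(8\beta(e_i,q)-1\big)+8K\big(4\beta(d,q)-1\big).$$
Sum it over $q\in Q(d)$, and group the terms of the first sum by the member $g=e_i$ of $T$.

A member $g\subseteq d$ that occurs does so exactly for $q\in Q(g)$, and its contribution is nonnegative by (4). A member with $d\subset g\subseteq e$ belongs to the stem and occurs for all $q\in Q(d)$. Here $Q(d)\subseteq Q(g)$ and $s(g)<2s(d)$, so
$$\beta(g,q)\ge\beta(d,q)/2.\tag{7}$$
Its contribution is therefore nonnegative by (4) applied to $d$. The same is true of the last term. □

We perform the round with $e$ and a point $q$ given by Claim 1. The next claim verifies (2).

**Claim 2.** $x(q)-y(e_1)-\dots-y(e_{k-1})>2^j/4$.

*Proof.* Consider any chain of live members of $T$ properly contained in $e$. Its members of a given rank lie in the stem of the largest of them, which is not ripe. Hence the chain weighs at most
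$$\sum_{c=0}^{j}K\cdot\frac{2^c}{8K}<\frac{2^j}{4}.$$
The live members of $T$ with end $q$ are properly contained in $e$ and form two chains, one on each side of $q$. As $M(q)\ge2^j$, it follows that $x(q)>2^j/2$. In particular $e_1,\dots,e_{k-1}$ are live, and the same estimate applies to them. □

Let $a_i$ be the amount of the cut of $e_i$, or zero if that cut is skipped. We measure progress by two potentials. The first is
$$H:=\sum_{g\in T}h(g).$$

**Claim 3.** *The round increases $H$ by at most $K-\sum_{i=1}^k\beta(e_i,q)$.*

*Proof.* With the masses held fixed, (5) shows that replacing $T$ by $T'$ changes $H$ by
$$\sum_{i=2}^kh(e_i')-\sum_{i=1}^{k-1}h(e_i)\le h(e_k)-h(e_1)-\sum_{i=2}^k\beta(e_i,q).$$
Here $h(e_k)-h(e_1)\le K-1\le K-\beta(e_1,q)$. Updating the masses cannot increase $H$. □

For the second potential, define the decreasing function
$$\psi(t):=\int_t^\infty2^{-\lfloor\tau/K\rfloor}\,d\tau\qquad(t\ge0).$$
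For an integer $c\ge0$ we have $\psi(Kc)=2K/2^c$, and $\psi$ has slope $-2^{-c}$ on $[Kc,Kc+K]$. For an interval $g=[u,v]$ whose ends have positive mass, let $c(g)$ be the smaller of their classes, and put
$$\varphi(g):=\psi\big(\max\{h(g),Kc(g)\}\big).$$
As long as it is defined, $\varphi(g)$ does not decrease when masses decrease. Also,
$$\varphi(g)\le\frac{2K}{2^{c(g)}}\le4K\Big(\frac1{M(u)}+\frac1{M(v)}\Big).\tag{8}$$
Let $\eta(t):=1+\frac12+\dots+\frac1t$, with $\eta(0):=0$, and put
$$G:=4K\sum_{v}\eta(M(v))-\sum_{g:\,z(g)>0}z(g)\varphi(g).$$
By (8), the last sum is at most $4K$ times the number of points of positive mass. Hence $G\ge0$.

**Claim 4.** *The round decreases $G$ by at least $2^{-j}\sum_{i=1}^ka_i\beta(e_i,q)$.*

*Proof.* First replace $z$ by $z^*$, holding $M$ and $\varphi$ fixed. Let $a_i>0$, and let $g'$ be a half of $e_i$ at $q$. Since $q$ is an end of $g'$, we have $c(g')\le j$. By (5),
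$$\varphi(g')\ge\psi\big(h(e_i)-\beta(e_i,q)\big)=\psi(h(e_i))+2^{-j}\beta(e_i,q)\ge\varphi(e_i)+2^{-j}\beta(e_i,q).$$
The cut moves weight $a_i$ from $e_i$ to its two halves. So we obtain the stated decrease, however the oracle divides this weight.

Now pass from $z^*,M$ to $z',M'$. By (3) and (8), deleting the intervals that are not live after the round raises $G$ by at most
$$4K\sum_{v:\,M(v)>0}\frac{M(v)-M'(v)}{M(v)}\le4K\sum_v\big(\eta(M(v))-\eta(M'(v))\big).$$
The right-hand side is exactly the decrease of the first term of $G$. Finally, updating $\varphi$ on the remaining intervals cannot raise $G$. □

*The number of steps.* Put $\Psi:=8H+512K^2G\ge0$. Initially
$$\Psi\le8(2r-1)K(1+\log W)+2048K^3(r+1)\eta(W)=O\big(rK^3\log(W+1)\big).$$

In Case 1, either every member of the stem of $e$ loses all its weight, or the last cut exhausts $x(q)$. In the latter event $a_k>2^j/4$ by Claim 2. In both events, the amounts cut from the stem total at least $2^j/(8K)$. By (7) and Claim 4, $G$ decreases by at least $\beta(d,q)/(16K)$. By Claim 3 and (6), $\Psi$ then decreases by at least
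$$8\sum_{i=1}^k\beta(e_i,q)-8K+32K\beta(d,q)\ge k.$$

In Case 2, $G$ does not increase, so by Claim 3 and (6), $\Psi$ decreases by at least $k-16K$. As $e$ is not ripe, $y(e)<2^j/(8K)$, and by Claim 2 the interval $e$ loses all its weight. By the maximality of $e$, no interval of positive weight covers $q$ after the round. This remains so, because weight moves only to subintervals. Before the round, $q$ was covered by the interval $e$ of positive weight. Hence the rounds of Case 2 use distinct points, and there are fewer than $r$ of them.

Thus the sum of $k$ over all rounds is at most the initial value of $\Psi$ plus $16Kr$. This proves Lemma 2.2. □

It remains to treat a family that is cyclical for an ordering $v_1,\dots,v_n$. Its members have the form $I_{uw}=\{v_{u+1},\dots,v_w\}$ with $0\le u<w\le n-1$. Those with $w\le2$ form a laminar family.

For $p=3,\dots,n-1$, suppose that the current members with $w<p$ form a laminar family. Then the members with $w\le p$ form a fan on the chain $P_q:=V-I_{qp}$, $0\le q<p$. Lemma 2.2 makes this fan laminar and produces only sets $I_{uw}$ with $w\le p$. Fewer than $n$ applications of the lemma therefore suffice, and Theorem 1 is proved.

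**Remark 2.3.** Give weight 1 to all $n(n-1)/2$ sets $I_{uw}$. A step deletes at most two members, so by (1.2) every process on this cyclical family makes at least $(n-2)(n-3)/4$ steps.

## 3. PROOF OF THEOREM 2

Partition $V$ into five nonempty parts $Z_0,\dots,Z_4$, and put $E_i:=Z_i\cup Z_{i+1}$, with indices modulo 5. Up to complementation, a nonempty proper union of parts is some $Z_i$ or some $E_i$. The only crossing pairs among these sets are $E_i,E_{i+1}$. A step on such a pair divides its amount between $\{Z_i,Z_{i+2}\}$ and $\{Z_{i+1},E_{i+3}\}$.

For $\delta>0$, call a weighting of these sets *$\delta$-stable* if three consecutive sets $E_i,E_{i+1},E_{i+2}$ have the respective weights
$$\mu+\nu,\qquad\lambda+\mu+\nu,\qquad\lambda+\nu$$
with $\lambda,\mu,\nu\ge\delta$, while $E_{i+3}$ and $E_{i+4}$ have weight zero. Such a family is not laminar.

**Lemma 3.1.** *Any step applied to a $2\delta$-stable weighting can be answered so that the result is $\delta$-stable. The answer is an integer if $\delta$ and the weights are integers.*

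*Proof.* Rotate the indices so that $i=0$. Reflecting them interchanges $E_0$ with $E_2$, and $\lambda$ with $\mu$. So we may assume that the step selects $E_0,E_1$. Its amount is $\mu+\nu$.

The oracle gives $\mu-\delta$ to $\{Z_0,Z_2\}$ and $\nu+\delta$ to $\{Z_1,E_3\}$. Now $E_0$ and $E_4$ have weight zero, and $E_1,E_2,E_3$ have weights $\lambda,\ \lambda+\nu,\ \nu+\delta$. This is the required form, with
$$(\lambda',\mu',\nu')=(\nu,\ \lambda-\delta,\ \delta).\qquad\square$$

To prove (a), let $V=\{0,\dots,3k+1\}$. For $p=0,\dots,k-1$, let the $p$-th partition have the parts
$$\{0,\dots,3p\},\quad\{3p+1\},\quad\{3p+2\},\quad\{3p+3\},\quad\{3p+4,\dots,3k+1\},$$
in this order. Give its sets $E_3,E_4,E_0$ the weights $2\cdot2^\ell,\ 3\cdot2^\ell,\ 2\cdot2^\ell$. The resulting family is cyclical and has the stated parameters. Its weighting is $2^\ell$-stable for each partition.

If $p<p'$, every set arising from the $p$-th partition has a side inside $\{0,\dots,3p+3\}$, and hence inside the part $Z_0$ of the $p'$-th partition. Thus sets from different partitions never cross, and no set $E_i$ of one partition arises from another. Each step therefore affects the sets $E_i$ of just one partition.

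By Lemma 3.1, the oracle can keep a partition $2^{\ell-t}$-stable after $t$ steps on it. Its answers are integers for $t\le\ell$. Hence each partition requires at least $\ell+1$ steps. With real answers the oracle can continue for all $t$. This proves (a).

**Remark 3.2.** This family is a fan on the chain $P_q=\{0,\dots,q\}$, $0\le q\le3k$. So for $W\ge r^2$, the bound of Lemma 2.2 is optimal up to the factor $\log^3r$.

To prove (b), let $V$ consist of an element $t$ and elements $u_i,v_i,w_i$ for $1\le i\le k$. For $1\le j\le k$ and $S\subseteq\{1,\dots,k\}$, put
$$L(j,S):=\{w_1,\dots,w_j\}\cup\{u_1,\dots,u_k\}\cup\{v_i:i\in S\}.$$
Give weight 1 to each $L(j,\emptyset)$, and weight $k$ to each $Y_i:=\{u_i,v_i\}$. The oracle always assigns the whole amount to the intersection and union of the sides avoiding $t$. Then only sets of the forms $L(j,S)$, $Y_i$ and $\{u_i\}$ occur.

For each $j$, the total weight of the sets $L(j,S)$ stays equal to 1. Every crossing pair includes such a set, so every step has amount at most 1.

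For each $i$, compare the weight of $Y_i$ with the total weight of the sets $L(j,S)$ with $i\notin S$. Both start at $k$. A step selecting $Y_i$ lowers both by its amount, and other steps change neither. Since $Y_i$ crosses every $L(j,S)$ with $i\notin S$, both are zero when the process ends. Hence each $Y_i$ is selected at least $k$ times. The sets $Y_i$ are disjoint, so no step selects two of them, and at least $k^2$ steps are made. This proves (b). □
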